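# Tie-breaking in blockwise coordinate descent on matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blockwise coordinate descent finds a maximum-weight independent set of a matroid whenever every pair of variables lies in some block, provided that the current solution is kept if it is optimal for the subproblem. A subproblem solver need not follow this convention.

We ask whether a well-designed cyclic sequence of blocks can make the method correct for every choice among the optimal solutions of the subproblems. For $n$ variables and blocks of at most $k$ variables, $2\le k<n$, we show that the shortest such sequence has $2^{\Theta(n-k)}$ blocks, counted with repetitions. A recursive construction needs $O(5^{(n-k)/3})$ blocks. Conversely, there is a very small absolute constant $c>0$ such that, for every sequence of at most $2^{c(n-k)}$ blocks, ties can be broken so that the method cycles forever among suboptimal solutions. This happens already for a uniform matroid, and for a spanning tree problem, with weights 1 and 2.

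## 1 Introduction and Literature

It has long been known that exact minimization over blocks of variables can cycle. Powell [Pow73] gave a nonconvex function of three variables on which cyclic coordinate descent approaches a closed path of nonstationary points. Convergence theorems therefore need further hypotheses, such as convexity, unique minimizers in the subproblems, or proximal terms, see Grippo and Sciandrone [GS00] and Tseng [Tse01]. Bolte and Pauwels [BP20] showed that the iterates can fail to converge even for a smooth convex function. For problems with bounds and one linear equation, Lucidi et al. [LPRS07] obtained a convergent decomposition method which uses a proximal term. Sun and Ye [SY16] showed that a cyclic order can be slower than a random one by a factor of order $n^2$.

Jäger and Schöbel [JS18] analyzed blockwise coordinate descent for integer programs with overlapping blocks. Their Theorem 24 says that the method solves every matroid optimization problem if all two-element sets are blocks, and they ask how good families of blocks can be constructed. We use the numbering and formulation of their preprint. There, a subproblem may return any of its optimal solutions, and the method stops after a round without improvement. The theorem has to be read with the convention that an optimal current solution is kept. Without it, moves between equally good solutions can make each improving exchange disappear just before its block is examined (Example 1).

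Such an example, like Powell's, defeats one particular order. It leaves open whether a better order, larger blocks or repeated blocks would make the convention unnecessary. We show that this is possible, but only with a number of blocks which is exponential in the number of variables held fixed. The lower bound applies to every sequence of blocks, and the exponent is determined up to a constant factor for all block sizes $2\le k<n$. We are not aware of earlier work on this question.

The lower bound is proved by analyzing an evasion game against a fixed search sequence. In this respect it resembles the hunters and rabbit game [BW13, AFGP16]. In our game there are two evaders, and they can move only inside the set being searched. We separate them by a random two-coloring, an idea familiar from Erdős' bound for non-two-colorable hypergraphs [Erd63].

## 2 Problem definition

Let $(E,\mathcal I)$ be a matroid on $E=\{1,\dots,n\}$ and let $w\in\mathbb R^E$. We identify 0/1-vectors with subsets of $E$ and consider

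$$(P)\qquad \max\{w(A): A\in\mathcal I\}.$$

A *block* $I\subseteq E$ and a solution $A\in\mathcal I$ define the subproblem

$$(P_I(A))\qquad \max\{w(A'): A'\in\mathcal I,\ A'\setminus I=A\setminus I\}.$$

A *schedule* of length $p$ is a sequence of blocks $I_1,\dots,I_p$. Blocks may be repeated, and we put $I_{t+p}=I_t$.

> **Algorithm BCD** [JS18]
>
> **Input:** Problem $P$, a schedule, and $A_0\in\mathcal I$.
>
> **For** $t=1,2,\dots$ let $A_t$ be any optimal solution of $P_{I_t}(A_{t-1})$.
>
> **Stop** after a round of $p$ iterations without improvement.

Any finite or infinite sequence $A_0,A_1,\dots$ which obeys the update rule is called a *run*. It is *idle* if all its members have the same weight.

**Example 1.** Consider the uniform matroid of rank one on four elements, $w=(2,1,1,1)$, and the schedule

$$\{1,2\},\ \{3,4\},\ \{1,3\},\ \{2,4\},\ \{1,4\},\ \{2,3\}.$$

Then $\{3\},\{3\},\{4\},\{4\},\{2\},\{2\},\{3\}$ is an idle run, and it can be repeated forever. Every pair is a block, yet the optimal solution $\{1\}$ is never found.

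**Definition 2.** A schedule of length $p$ is *tie-proof* if, for every matroid on $E$ and all weights, every idle run $A_0,\dots,A_p$ consists of optimal solutions of $P$. We write $T(n,k)$ for the least length of a tie-proof schedule whose blocks have at most $k$ elements.

Since $A_0$ is arbitrary, a schedule is tie-proof exactly if Algorithm BCD always returns an optimal solution.

**Theorem 3.** *There are absolute constants $c,K>0$ such that the following hold for all $2\le k<n$ and blocks with at most $k$ elements.*

*(i) There is a tie-proof schedule of length at most $K\cdot5^{(n-k)/3}$.*

*(ii) For every schedule of length $p\le2^{c(n-k)}$ there are a uniform matroid on $E$ and weights in $\{1,2\}$ which admit an infinite periodic idle run of non-optimal bases. The same holds with a graphic matroid in place of the uniform one.*

*In particular, $2^{c(n-k)}<T(n,k)\le K\cdot5^{(n-k)/3}$.*

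The run in (ii) is infinite, so no other stopping criterion avoids the lower bound. Our proof gives $c=2^{-3100}$, so this bound is of an asymptotic nature. We prove (i) in Section 3 and (ii) in Section 4.

## 3 Construction of tie-proof schedules

### 3.1 Settled sets

The greedy algorithm maximizes the numbers $|\{e\in A:w_e\ge\lambda\}|$ for all $\lambda>0$ simultaneously [Edm71]. Hence an independent set is optimal if and only if it maximizes each of these numbers and contains no element of negative weight. The same applies to every subproblem, since a subproblem is a matroid optimization problem on a minor.

Fix $\lambda>0$ and put $G=\{e:w_e\ge\lambda\}$ and $H=E\setminus G$.

**Definition 4.** A set $J\subseteq E$ is *settled* at $A\in\mathcal I$ if no $A'\in\mathcal I$ with $A'\setminus J=A\setminus J$ has $|A'\cap G|>|A\cap G|$. A set is *elementary* if it contains at most one element of $G$ and at most one of $H$.

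**Lemma 5.**

*(i) $J$ is settled at $A$ if and only if all its elementary subsets are.*

*(ii) In an idle run, $I_t$ is settled at $A_{t-1}$ and at $A_t$. Moreover, a set $J\supseteq I_t$ is settled at $A_{t-1}$ if and only if it is settled at $A_t$.*

*Proof.* (i) Subsets of settled sets are settled. Conversely, let $A'$ show that $J$ is not settled. Put $B=A\setminus(J\cap H)$ and $B'=A'\setminus(J\cap H)$. Then $|B'|>|B|$, so $B+g$ is independent for some $g\in B'\setminus B\subseteq (J\cap G)\setminus A$. If $A+g$ is independent, then $\{g\}$ is not settled. Otherwise the unique circuit in $A+g$ contains some $h\in A\setminus B\subseteq J\cap H$. Then $A+g-h$ is independent, so $\{g,h\}$ is not settled.

(ii) Both $A_{t-1}$ and $A_t$ are optimal for the same subproblem, so both maximize the number of elements of $G$ in it. This gives the first claim and $|A_{t-1}\cap G|=|A_t\cap G|$. The second claim follows because $A_{t-1}\setminus J=A_t\setminus J$. ∎

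We say that a schedule *settles* $U$ if the union of its blocks is $U$ and, for all matroids, weights and $\lambda>0$, the set $U$ is settled throughout every idle run of one round. By Lemma 5(ii), it suffices to check this at one iterate. The single block $U$ settles $U$.

A schedule which settles $E$ is tie-proof. To see this, it remains to exclude elements $e$ of negative weight. In an idle run, $e$ is absent before and after each iteration whose block contains it. There is such an iteration, and the other iterations do not affect $e$.

### 3.2 The recursion

We write $[J]$ for any schedule which settles $J$.

**Lemma 6.** *Let $F$ be the disjoint union of $U_1$, $U_2$ and $Z\ne\emptyset$, and let $U=U_1\cup U_2$. Start with $[U]$. For each of the $2^{|Z|-1}$ unordered partitions $\{Z_1,Z_2\}$ of $Z$, where one part may be empty, append*

$$[Z_1\cup U_1],\quad[Z\cup U_2],\quad[Z_2\cup U_1],\quad[U].$$

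*The resulting schedule settles $F$.*

*Proof.* Consider an idle run and the partition $\{Z\cap G,Z\cap H\}$. We use only Lemma 5, whose statement is symmetric in $G$ and $H$. So we may assume $Z_1\subseteq G$ and $Z_2\subseteq H$. Let $B_1,\dots,B_4$ be the iterates between the five consecutive pieces

$$[U],\quad[Z_1\cup U_1],\quad[Z\cup U_2],\quad[Z_2\cup U_1],\quad[U],$$

and put

$$J_1=(F\cap G)\cup U_1,\qquad J_2=(F\cap H)\cup Z_1\cup U_2,\qquad J_3=(F\cap H)\cup U_1.$$

Every elementary subset of $J_1$ lies in $U$ or in $Z_1\cup U_1$. Hence $J_1$ is settled at $B_1$. Since $J_1\supseteq Z_1\cup U_1$, it is also settled at $B_2$. In the same way, $J_3$ is settled at $B_4$ and hence at $B_3$.

An elementary subset of $J_2$ lies in $J_1$ if it meets $U_1$, and in $Z\cup U_2$ otherwise. Hence $J_2$ is settled at $B_2$. Since $J_2\supseteq Z\cup U_2$, it is also settled at $B_3$.

Finally, every elementary subset of $F$ lies in $J_2$ or in $J_3$. So $F$ is settled at $B_3$. ∎

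*Proof of Theorem 3(i).* Let $T_d$ be the least length which suffices to settle any set of at most $k+d$ elements with blocks of size at most $k$. Then $T_0=1$. We apply Lemma 6 with $U_1$ and $U_2$ as equal in size as possible. Taking $|Z|=1$ gives $T_d\le5T_{d-1}$, so $T_2\le25$. For $d\ge3$, taking $|Z|=3$ gives

$$T_d\le5\,T_{d-3}+12\,T_{\lfloor d/2\rfloor+1},$$

because $3+\lceil(k+d-3)/2\rceil\le k+\lfloor d/2\rfloor+1$. With $\beta=5^{1/3}$ and $M_d=\max_{i\le d}T_i/\beta^i$, we obtain

$$M_d\le M_{d-1}\bigl(1+12\beta^{1-d/2}\bigr).$$

The product of these factors converges, so $M_d$ is bounded by an absolute constant. ∎

## 4 Cycling under short schedules

### 4.1 Escapes

We look for a run which always misses one heavy element and contains one light element instead. The following definition describes how these two elements move.

Fix blocks $I_1,\dots,I_N\subseteq E$. *Step* $t$ leads from *time* $t-1$ to time $t$, and all intervals consist of integers. The *slack* of $V\subseteq E$ is

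$$\operatorname{sl}(V)=\min_{1\le t\le N}|V\setminus I_t|.$$

**Definition 7.** A *walk* on $[a,b]$ is a sequence $u_a,\dots,u_b$ in $E$ such that $u_t=u_{t-1}$ unless both lie in $I_t$. It is *active* at step $t\in(a,b]$ if $u_{t-1}\in I_t$, or equivalently $u_t\in I_t$. An *escape* on $[a,b]$ is an ordered pair $\pi=(u,v)$ of walks which visit disjoint sets of elements and are never active at the same step.

We write $\operatorname{supp}\pi$ for the set of visited elements, $\operatorname{start}\pi=\{u_a,v_a\}$, $\operatorname{end}\pi=\{u_b,v_b\}$, and $-\pi=(v,u)$.

Two escapes are *compatible* if no element lies on the first walk of one and on the second walk of the other. Compatible escapes $\pi$ on $[a,b]$ and $\pi'$ on $[b,b']$ with $\operatorname{end}\pi=\operatorname{start}\pi'$ concatenate to an escape. All these notions are invariant under reversal of time, so each lemma below has a *mirror version*.

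The main work is to prove the following statement.

**Theorem 8.** *If $N\ge2$ and $\operatorname{sl}(E)\ge2^{3027}\log_2N$, then there is an escape on $[0,N]$.*

The difficulty is that elements must be reused many times, always by the same walk.

### 4.2 Modifying escapes

Let $\pi$ be an escape on $[a,b]$. A step $t\in(a,b]$ is a *contact* of $z\in E$ if $z\in I_t$ and one of the two walks is active at $t$. We say that $\pi$ *sweeps* a set $D$ *$j$ times* if $(a,b]$ contains $j$ disjoint intervals, in each of which every element of $D$ has a contact.

For $z\notin\operatorname{supp}\pi$ we define the *jump* $\pi\triangleright z$. If $t$ is the last contact of $z$, the walk which is active at $t$ is replaced by $z$ at all times from $t$ on. If $z$ has no contact, the first walk is replaced by $z$ at all times. The mirror operation is the *backward jump* $z\triangleleft\pi$.

**Lemma 9.** *The pair $\pi\triangleright z$ is an escape compatible with $\pi$. Its end consists of $z$ and one element of $\operatorname{end}\pi$. If $z\in D$ and $\pi$ sweeps $D$ $j\ge1$ times, then $\pi\triangleright z$ has the same start as $\pi$ and sweeps $D$ $j-1$ times.*

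*Proof.* The move to $z$ takes place inside the block of its last contact. At every later step whose block contains $z$, the unchanged walk is inactive. If $z$ has no contact, this holds at all steps. This proves the first two claims. For the third, the last contact lies in or after the last of the $j$ intervals, and nothing changes before it. ∎

Any two escapes with disjoint supports can be joined by a few jumps. However, we cannot prescribe which walk is joined to which.

**Lemma 10 (linking).** *Let $\pi$ on $[a,b]$ and $\pi'$ on $[b,b']$ be escapes with disjoint supports, and let $Z$ consist of five further elements. Then there are*

- *an escape $\theta_1$ obtained from $\pi$ by at most two jumps to elements of $Z\cup\operatorname{start}\pi'$,*
- *an escape $\theta_2$ obtained from $\pi'$ by at most two backward jumps to elements of $Z\cup\operatorname{end}\pi$,*

*and a sign $\varepsilon$ such that $\theta_1$ and $\varepsilon\theta_2$ concatenate to an escape compatible with $\pi$ and with $\varepsilon\pi'$.*

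*Proof.* For $z\in Z$, the escape $\pi\triangleright z$ ends in $\{z,e\}$ with $e\in\operatorname{end}\pi$, and $z\triangleleft\pi'$ starts in $\{z,d\}$ with $d\in\operatorname{start}\pi'$. There are four possible pairs $(e,d)$, so two distinct elements $z,z'\in Z$ yield the same pair. We distinguish three cases.

1. If $(\pi\triangleright z)\triangleright d$ ends in $\{z,d\}$, take it as $\theta_1$ and put $\theta_2=z\triangleleft\pi'$.
2. If $e\triangleleft(z'\triangleleft\pi')$ starts in $\{z',e\}$, take it as $\theta_2$ and put $\theta_1=\pi\triangleright z'$.
3. Otherwise $\theta_1=(\pi\triangleright z)\triangleright d$ ends in $\{d,e\}$, and $\theta_2=e\triangleleft(z'\triangleleft\pi')$ starts in $\{d,e\}$.

In each case, the supports of $\theta_1$ and $\theta_2$ intersect exactly in their common pair at time $b$. Choose $\varepsilon$ so that this pair has the same order in $\theta_1$ and $\varepsilon\theta_2$. Then the concatenation is an escape.

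Every element of $\operatorname{supp}\pi$ which it uses occurs in $\theta_1$, on its original walk. The corresponding statement holds for $\pi'$ and $\theta_2$. This gives compatibility. ∎

**Definition 11.** Let $\rho$ on $[a,b]$ and $\rho'$ on $[b',a']$ be escapes with $b\le b'$, and let $\operatorname{supp}\rho$, $\operatorname{supp}\rho'$ and $V$ be pairwise disjoint. An escape $\theta$ on $[a,a']$ *connects $\rho$ to $\rho'$ through $V$* if

- $\operatorname{start}\theta=\operatorname{start}\rho$ and $\operatorname{end}\theta=\operatorname{end}\rho'$,
- $\operatorname{supp}\theta\subseteq\operatorname{supp}\rho\cup\operatorname{supp}\rho'\cup V$, and
- $\theta$ is compatible with $\rho$ and with one of $\pm\rho'$.

**Lemma 12.** *In this situation, suppose that $\rho$ sweeps $V\cup\operatorname{start}\rho'$ four times and $\rho'$ sweeps $V\cup\operatorname{end}\rho$ four times. Let $\nu$ be an escape on $[b,b']$ with $\operatorname{supp}\nu\subseteq V$ and $|V\setminus\operatorname{supp}\nu|\ge10$. Then some escape connects $\rho$ to $\rho'$ through $V$.*

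*Proof.* Link $\nu$ to $\rho'$ using five new elements of $V$, and call the result $\eta$. The backward jumps on $\rho'$ go to elements of $V$. By Lemma 9, $\eta$ has the same end as $\rho'$ and still sweeps $V\cup\operatorname{end}\rho$ twice. Also, $\operatorname{start}\eta\subseteq V\cup\operatorname{start}\rho'$.

Now link $\rho$ to $\eta$ using five more elements of $V$. The jumps on $\rho$ go to $V\cup\operatorname{start}\rho'$, and those on $\eta$ go to $V\cup\operatorname{end}\rho$. By Lemma 9, the start of $\rho$ and the end of $\eta$ are preserved.

The result is compatible with $\rho$ and with one of $\pm\eta$. Every element of $\operatorname{supp}\rho'$ which it uses occurs in $\eta$, so it is also compatible with one of $\pm\rho'$. ∎

We next show that a bounded number of elements suffices to produce many sweeps.

**Lemma 13.** *Let $m\le m^*$ be times and let $\operatorname{sl}(V)\ge1400$. There are $Y\subseteq V$ with $|Y|\le1400$, a time $m'\in[m,m^*]$, and an escape $\mu$ on $[m,m']$ with support in $Y$, such that $m'=m^*$ or $\mu$ sweeps $V\setminus Y$ ten times.*

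*Proof.* Put $t_0=m$. For $i=1,\dots,200$, choose a pair $Q_i\subseteq V\setminus(Q_1\cup\dots\cup Q_{i-1})$ and a time $t_i\in[t_{i-1},m^*]$ such that no block with step in $(t_{i-1},t_i]$ contains $Q_i$. Among all such choices, take one with $t_i$ maximal. The slack ensures that $t_i>t_{i-1}$ whenever $t_{i-1}<m^*$.

The two constant walks at $Q_i$ form an escape on $[t_{i-1},t_i]$. Link these escapes one after another, each time with five new elements of $V$. This gives an escape $\mu_0$ on $[m,t_{200}]$ with support in a set $Y_0\supseteq\bigcup_iQ_i$ of size $400+5\cdot199=1395$. If $t_{200}=m^*$, we are done.

Otherwise the $t_i$ are strictly increasing. By maximality, for $1\le i\le199$,

$$\text{every pair in }V\setminus Y_0\text{ lies in a block with step in }(t_{i-1},t_i+1]\subseteq(t_{i-1},t_{i+1}].\tag{1}$$

Consider the ten intervals $(t_{20j},t_{20j+20}]$, $0\le j\le9$. If every element of $V\setminus Y_0$ has a contact with $\mu_0$ in each of them, we are done again.

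So suppose that $z\in V\setminus Y_0$ has no contact in the interval with index $j$. Restrict $\mu_0$ to $[m,t_{20j+20}]$ and jump to $z$. In the resulting escape $\mu$, one walk equals $z$ at all times from $t_{20j}$ on. Apply (1) to the pairs containing $z$, for the ten odd numbers $i$ between $20j$ and $20j+20$. This shows that $\mu$ sweeps $V\setminus(Y_0+z)$ ten times. ∎

A new escape supplied by Lemma 13 need not have contacts with the elements of older escapes. The next lemma moves the end of an old escape into the set which is being swept, without losing any sweeps.

**Lemma 14.** *Let $\rho$ be an escape on $[a,b]$, and let $a\le b_0\le b\le m$. Let $V$ be disjoint from $\operatorname{supp}\rho$ with $\operatorname{sl}(V)\ge2$, and let every element of $V$ have a contact in $(b_0,b]$. Then there are $Y\subseteq V$ with $|Y|\le3$, a time $\tilde b\in[b,m]$, and an escape $\tilde\rho$ on $[a,\tilde b]$ such that*

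*(i) $\tilde\rho$ is compatible with $\rho$ and coincides with it on $[a,b_0]$,*

*(ii) $\operatorname{supp}\tilde\rho\subseteq\operatorname{supp}\rho\cup Y$ and $\operatorname{end}\tilde\rho\subseteq\operatorname{end}\rho\cup Y$,*

*(iii) every element of $V\setminus Y$ has a contact with $\tilde\rho$ in $(b_0,\tilde b]$,*

*(iv) $\tilde b=m$ or $\operatorname{end}\tilde\rho\subseteq Y$.*

*Proof.* Let $D$ be a set of elements outside the support of the current escape, each with a contact in $(b_0,b]$. Assign each of them to the walk which is active at its last contact. Call the jump to $y\in D$ *safe for $D$* if no element of $D$ assigned to the same walk has a later last contact.

A safe jump changes nothing on $[a,b_0]$. Moreover, the last contact of each element of $D$ remains a contact, since it involves the unchanged walk or occurs no later than the jump.

Make a jump which is safe for $V$, to an element $y_1$. Let $u$ denote the walk now ending in $y_1$. The other walk $v$ ends in some $e\in\operatorname{end}\rho$. Put $V_1=V-y_1$ and recompute the assignment. If some element of $V_1$ is assigned to $v$, make a jump on $v$ which is safe for $V_1$. Both ends are then new, and we are done.

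Otherwise all elements of $V_1$ are assigned to $u$. There are two cases.

Suppose that no block with step in $(b,m]$ contains $e$ and meets $V_1$. Make a jump which is safe for $V_1$, to an element $y_2$. The escape now ends in $\{y_2,e\}$ and can stay there until time $m$.

Otherwise let $t$ be the first step in $(b,m]$ with such a block. The set $V_1\setminus I_t$ is nonempty. Make a jump which is safe for this set, to an element $y_2$, and stay at $\{y_2,e\}$ until time $t-1$. At step $t$, move $v$ from $e$ to some $y_3\in V_1\cap I_t$. This is allowed because $y_2\notin I_t$. The elements of $V_1\setminus I_t$ have kept a contact, those of $V_1\cap I_t$ have the contact $t$, and the escape ends in $\{y_2,y_3\}$. ∎

### 4.3 Connecting escapes under a random coloring

**Definition 15.** A *task* is a triple $(\rho,\rho',V)$ as in Definition 11 with the following two properties.

- For some $b_0\in[a,b]$, the escape $\rho$ sweeps $V\cup\operatorname{start}\rho'$ four times on $[a,b_0]$ and sweeps $V$ once on $[b_0,b]$.
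- For some $b_0'\in[b',a']$, the escape $\rho'$ sweeps $V$ once on $[b',b_0']$ and sweeps $V\cup\operatorname{end}\rho$ four times on $[b_0',a']$.

Its *length* is $b'-b$ and its *free set* is $V$. A set $G\subseteq V$ *solves* the task if some escape connects $\rho$ to $\rho'$ through $V$ with its first walk avoiding $V\setminus G$ and its second walk avoiding $G$.

For $V'\subseteq V$, the triple $(\rho,\rho',V')$ is again a task. If $G\cap V'$ solves it, then $G$ solves $(\rho,\rho',V)$. Put $C=3000$.

**Lemma 16.** *Let $\tau=(\rho,\rho',V)$ be a task of length $L$ with $\operatorname{sl}(V)\ge C$. There are a set $X\subseteq V$ with $|X|=C$ and a family of at most three tasks, each with free set $V\setminus X$ and length at most $\lceil L/2\rceil$, with the following property. If $G'\subseteq V\setminus X$ solves all tasks of the family, then $G'\cup G_0$ solves $\tau$ for some $G_0\subseteq X$. For $L\le1$ the family is empty.*

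*Proof.* Given $G'$, it suffices to connect $\rho$ to $\rho'$ through $V$ by an escape which respects the coloring $G'$ on $V\setminus X$. We then let $G_0$ consist of the elements of $X$ on its first walk.

If $L\le1$, the slack provides a constant escape $\nu$ on $[b,b']$ with support in $V$. Choose $X\supseteq\operatorname{supp}\nu$. By Lemma 12, some escape connects $\rho$ to $\rho'$ through $X$.

Now let $L\ge2$ and $m=b+\lceil L/2\rceil$. We make four constructions, none of which depends on a coloring.

1. Lemma 13, applied to $V$ with limit $b'$, gives $Y_1$ and an escape $\mu_1$ on $[m,m_1]$.
2. Its mirror version, applied to $V\setminus Y_1$ with limit $b$, gives $Y_2$ and an escape $\mu_2$ on $[m_2,m]$.
3. Lemma 14, applied to $\rho$, $b_0$, $m$ and $V\setminus(Y_1\cup Y_2)$, gives $Y_3$ and an escape $\tilde\rho$ ending at a time $\tilde b\le m$.
4. Its mirror version, applied to $\rho'$, $b_0'$, $m$ and $V\setminus(Y_1\cup Y_2\cup Y_3)$, gives $Y_4$ and an escape $\tilde\rho'$ starting at a time $\tilde b'\ge m$.

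The four disjoint sets $Y_i$ have at most $2806$ elements in total. Extend their union to a set $X\subseteq V$ of size $C$, and put $V'=V\setminus X$.

We record two consequences of Lemma 14. First, $\tilde\rho$ retains the four sweeps of $V\cup\operatorname{start}\rho'$, a set which contains $\operatorname{start}\tilde\rho'$, and afterwards it sweeps $V'$ once. The mirror statement holds for $\tilde\rho'$. Second, an escape which connects $\tilde\rho$ to $\tilde\rho'$ through a subset of $V$ also connects $\rho$ to $\rho'$ through $V$.

*Case 1: $\tilde b=m$ or $\tilde b'=m$.* Then $(\tilde\rho,\tilde\rho',V')$ is a task of length at most $\lceil L/2\rceil$. We take it as the only member of the family.

In the remaining cases we have $\operatorname{end}\tilde\rho\subseteq Y_3$ and $\operatorname{start}\tilde\rho'\subseteq Y_4$.

*Case 2: $m_2\le\tilde b$ and $m_1\ge\tilde b'$.* Restrict $\mu_2$ to $[\tilde b,m]$ and $\mu_1$ to $[m,\tilde b']$. Link them using five elements of $X\setminus\bigcup_iY_i$. With the resulting escape as $\nu$, Lemma 12 connects $\tilde\rho$ to $\tilde\rho'$ through $X\setminus(Y_3\cup Y_4)$. The family is empty.

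*Case 3: $m_1<\tilde b'$ or $m_2>\tilde b$.* Let $\mu=\mu_1$ if the first inequality holds, and $\mu=\mu_2$ otherwise. The time interval of $\mu$ contains $m$ and lies in $[\tilde b,\tilde b']$. Since $\mu$ has not reached its limit, it sweeps $V'\cup Y_3\cup Y_4$ ten times. Cut it into an earlier part $\mu^-$ and a later part $\mu^+$ with five sweeps each. Then

$$(\tilde\rho,\mu^-,V'),\qquad(\mu^+,\tilde\rho',V'),\qquad(-\mu^+,\tilde\rho',V')$$

are tasks of length at most $\lceil L/2\rceil$, and they form the family.

Let $G'$ solve all three. The first task yields an escape $\theta_1$ compatible with $\varepsilon\mu^-$ for some sign $\varepsilon$. Let $\theta_2$ be the escape for the task $(\varepsilon\mu^+,\tilde\rho',V')$.

An element used by both $\theta_1$ and $\theta_2$ lies in $V'$ or in $\operatorname{supp}\mu^-\cap\operatorname{supp}\mu^+$. Its walk is prescribed by $G'$ in the first case and by $\varepsilon\mu$ in the second. So $\theta_1$ and $\theta_2$ are compatible. Since $\operatorname{end}\theta_1=\operatorname{start}\theta_2$, their concatenation is the required escape. ∎

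The colors on $X$ can thus be revealed after the smaller tasks have been solved. They are suitable with probability at least $\alpha=2^{-C}$. If they are not, we try again without $X$.

**Lemma 17.** *Let $\ell,j\ge0$ be integers, and let $\tau=(\rho,\rho',V)$ be a task of length at most $2^\ell$ with $\operatorname{sl}(V)\ge Cj$. A uniformly random set $G\subseteq V$ fails to solve $\tau$ with probability at most*

$$(6/\alpha)^\ell(1-\alpha/2)^j.$$

*Proof.* We use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, apply Lemma 16 and condition on $G'=G\setminus X$.

If $G'$ solves $\tau'=(\rho,\rho',V\setminus X)$, then $G$ solves $\tau$. If $G'$ solves all tasks of the family, then $G$ solves $\tau$ with conditional probability at least $\alpha$. Therefore

$$\Pr[\tau\text{ unsolved}]\le\Pr[\text{some task of the family unsolved}]+(1-\alpha)\Pr[\tau'\text{ unsolved}].$$

We have $\operatorname{sl}(V\setminus X)\ge C(j-1)$. If the family is nonempty, then $\ell\ge1$ and its tasks have length at most $2^{\ell-1}$. By induction, the right-hand side is at most

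$$\Bigl(3\cdot\frac{\alpha}{6}+1-\alpha\Bigr)(6/\alpha)^\ell(1-\alpha/2)^{j-1}=(6/\alpha)^\ell(1-\alpha/2)^j.\qquad∎$$

### 4.4 Existence of a cycling run

*Proof of Theorem 8.* Put $\ell=\lceil\log_2N\rceil$ and $j=2^{3013}\ell$. Then $\operatorname{sl}(E)\ge C(j+1)$. Since $\ln(6/\alpha)<2082$ and $\alpha j/2=4096\,\ell$, the bound of Lemma 17 is smaller than one.

Lemma 13, applied to $E$ with limit $N$, gives $Y_1$ and an escape $\rho$ on $[0,b]$. Its mirror version, applied to $E\setminus Y_1$ with limit $b$, gives $Y_2$ and an escape $\rho'$ on $[b',N]$. If $b'=b$, we link them and are done.

Otherwise $b<b'\le N$. Then $\rho$ sweeps $E\setminus Y_1$ ten times, and $\rho'$ sweeps $E\setminus(Y_1\cup Y_2)$ ten times. Apply Lemma 14 to $\rho$ and $E\setminus(Y_1\cup Y_2)$, with $m=b'$ and with $b_0$ at the end of the fourth sweep. This gives $Y_3$ and $\tilde\rho$. If $\tilde\rho$ reaches time $b'$, we link it to $\rho'$ and are done.

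If it does not, then $\operatorname{end}\tilde\rho\subseteq Y_3$. Hence $(\tilde\rho,\rho',E\setminus(Y_1\cup Y_2\cup Y_3))$ is a task. Its length is at most $N$, and its free set has slack at least $Cj$. By Lemma 17 some set solves it, which gives an escape on $[0,N]$. ∎

*Proof of Theorem 3(ii).* Put $s=n-k$ and $c=2^{-3100}$. We first find an infinite periodic escape. For $p=1$, take constant walks at a pair which is not contained in $I_1$.

Let $2\le p\le2^{cs}$, so that $s\ge2^{3100}$. Choose $s$ elements outside each of the $p$ blocks, and let $E'$ be the set of all chosen elements. Then $|E'|\le ps$ and $\operatorname{sl}(E')\ge s$. For $N=p|E'|^2$ we have

$$\log_2N\le3cs+2\log_2s\le2^{-3027}s.$$

Theorem 8, applied to the blocks $I_t\cap E'$, gives an escape on $[0,N]$ with support in $E'$. Two of its ordered pairs at the times $0,p,2p,\dots,N$ coincide. Repeating the part between them gives an infinite periodic escape $(u,v)$.

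Let $G$ be the set of elements visited by $u$. Give weight 2 to the elements of $G$ and weight 1 to all others. We consider two matroids:

- the uniform matroid of rank $|G|$;
- the graphic matroid in which $G$ forms a path and all other elements are parallel edges joining the two ends of this path.

In both of them, $A_t=G-u_t+v_t$ is a basis of weight $2|G|-1$, and $G$ is the only independent set of larger weight.

The set $G$ is infeasible for $P_{I_t}(A_{t-1})$, because $u_{t-1}$ and $v_{t-1}$ do not both lie in $I_t$. The set $A_t$ is feasible, because the walks move only inside $I_t$. Hence $A_t$ is optimal for this subproblem, and $A_0,A_1,\dots$ is the required run. ∎

## 5 Consequences for Algorithm BCD

The cycling does not require a solver which remembers earlier iterations.

**Corollary 18.** *In Theorem 3(ii), an infinite run of non-optimal solutions can be generated by a deterministic exact solver whose answer depends only on the position $j\in\{1,\dots,p\}$ and on the fixed part $A\setminus I_j$. If no block is repeated, the answer depends only on the subproblem.*

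*In particular, there is $\delta>0$ such that, for $2\le k\le\delta n$, this happens for every ordering of the $k$-element subsets of $E$.*

*Proof.* For each pair $(j,A_{t-1}\setminus I_j)$ with $t\equiv j\pmod p$ which occurs in the cycling run, fix one of the answers $A_t$ given there. Fix arbitrary optimal answers elsewhere. Start at $A_0$. By induction, the iterate at time $t$ equals $A_{t'}$ for some $t'\equiv t\pmod p$, so it is not optimal. The last claim follows because $\binom nk\le2^{c(n-k)}$ for $k\le\delta n$ and sufficiently small $\delta$. ∎

The loss in the objective can also be large.

**Corollary 19.** *For every schedule of length $p\ge2$ with blocks of size at most $k$, where $k\ge2$, there are a partition matroid, weights in $\{1,2\}$, and an infinite idle run whose weight is below the optimum by*

$$g=\Bigl\lfloor\frac{n}{k+\lceil c^{-1}\log_2p\rceil}\Bigr\rfloor.$$

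*Proof.* The case $g=0$ is trivial. Otherwise split $E$ into $g$ parts, each at least as large as the denominator. Apply Theorem 3(ii) to the restriction of the schedule to each part. The run constructed there loses exactly one unit of weight. In the direct sum of the $g$ uniform matroids all subproblems decompose, so these runs combine. ∎

For bounded $k$ and a schedule of polynomial length, the loss is $\Omega(n/\log n)$.

Two further observations concern the run $A_0,A_1,\dots$ of Section 4.4. First, it is also a run for the continuous problem

$$\max\Bigl\{w^\top x:\ \sum_ex_e=|G|,\ 0\le x\le1\Bigr\},$$

since subproblems with integral fixed variables have integral optimal solutions. The lower bound therefore also applies to exact block optimization of linear programs with bounds and a single equation.

Second, suppose that iteration $t$ uses the weights $w+\epsilon\mathbf 1_{A_t}$ for some $\epsilon>0$. Then $A_t$ is the unique optimal solution of its subproblem. So arbitrarily small errors which vary between iterations can force the same run, even if optimal current solutions are kept.

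## 6 Conclusion and further research

With exact data, keeping an optimal current solution lets Algorithm BCD solve every matroid optimization problem with $\binom n2$ two-element blocks per round. Without a rule for ties, $2^{\Theta(n)}$ such blocks are necessary and sufficient. Allowing blocks of size $k$ changes this number to $2^{\Theta(n-k)}$.

The constant in the exponent remains open. Our value of $c$ has not been optimized, while Theorem 3(i) shows that the base of the exponential is at most $5^{1/3}<1.71$. Thus a tie-proof schedule can be exponentially shorter than a list of all assignments to $n-k$ variables. It would also be interesting to know whether the loss $\Omega(n/\log n)$ for polynomial schedules with bounded blocks can be raised to $\Omega(n)$.
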